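# Ground state energies of multipartite $p$-spin models on arbitrary spin sets – matching bounds via adaptive Gaussian widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ground state energies (GSE) of Gaussian multipartite $p$-spin models whose spin vectors range over arbitrary subsets of unit spheres. Stojnic bounded the GSE and its exponential moments from above and, for even $p$, from below. We replace both bounds by one variational formula, valid for every $p$, for the mean and for every positive exponential moment. Its error is at most $C_pW^{89/90}$, where $W$ is the sum of the Gaussian widths of the sets. The mean GSE lies between $W/p$ and $W$, so the formula is asymptotically exact whenever the mean GSE diverges. No symmetry is assumed, and the error does not depend on the dimensions. The result extends to all polynomial covariances with nonnegative coefficients, and it gives an asymptotically exact form of Chevet's inequality for Gaussian matrices and tensors.

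**Index Terms: Multipartite $p$-spin models; Ground state energy; Gaussian width; Chevet's inequality.**

## 1 Introduction

Parisi's formula for the Sherrington–Kirkpatrick model was proved by Guerra [11] and Talagrand [17]. Its extension to several species [14] requires a convex covariance, which multipartite models do not have. Mourrat [12] obtained a one-sided bound without convexity. For pure spherical models, Subag [16] gave a conditional formula and Dartois and McKenna [9] an upper bound. Bates and Sohn [2] bounded balanced Ising and spherical models from below by single-species ones.

The classical spin sets were settled in 2026. Chen, Issa and Mourrat [5] treated centered Ising spins, Chen and Mourrat [6] spheres, and Boursier and Mourrat [4] Ising spins in a field. Boursier, Chen, Ho, Issa and Mourrat [3] then covered independent bounded spins with any single-site law in each species. These works rely on the product structure or the symmetry of the configuration space. In [3], for example, one fixes the empirical measure of the spins, after which permutations of the sites act transitively.

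Less is known for arbitrary spin sets. Chevet's inequality [7] and its tensor version determine the GSE up to a constant factor. Stojnic [15, Theorem 1] compared the exponential moments of the GSE with those of $p$ linear models from above and, for even $p$, with those of $p$ single-partite models from below. He showed that the resulting GSE bounds meet for full spheres of equal dimension, and asked for which other sets this happens.

We determine the quantity between his bounds to leading order, for all spin sets of large Gaussian width. The answer is a supremum of a sum of $p$ terms, each involving only a linear Gaussian process on one set. The terms are coupled by an explicit inequality, of which Stojnic's bounds are a restriction and a relaxation. The error is measured against the Gaussian widths, so the result also applies to sets, such as sparse vectors, whose GSE is far below the usual scale $\sqrt n$.

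The closest earlier results are the martingale formulas of [3, 4], which descend from Mourrat's un-inverted Parisi formula [13]. Ours is a geometric, zero-temperature counterpart of them. From [3] we take the idea of combining concavity in the covariance with a tangent plane, and from [12] that of controlling overlaps at a contact point. The main additional work is to do without symmetry and without any bound on the dimension.

## 2 Main results

For $1\le j\le p$ let $S_j\subset\mathbb R^{n_j}$ be a nonempty set of unit vectors, and put $\mathcal X=S_1\times\dots\times S_p$. The multipartite $p$-spin Hamiltonian is
$$H(x)=\langle A,x_1\otimes\dots\otimes x_p\rangle,\tag{1}$$
where $A$ has independent standard normal entries. Its covariance is $R_1\cdots R_p$, where $R_j=\langle x_j,x_j'\rangle$.

More generally, let $H$ be a centered Gaussian process with covariance $\xi(R_1,\dots,R_p)$. We assume that $\xi$ is a polynomial with nonnegative coefficients and that $T_j:=\partial_j\xi(\mathbf 1)>0$ for all $j$. Put $\Theta(d)=\xi(\mathbf 1)-\xi(\mathbf 1-d)$. For (1), $T_j=1$ and $\Theta(d)=1-\prod_j(1-d_j)$. Throughout, $C$ denotes constants depending only on $\xi$. Taylor's formula and the inequality $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[-1,1]$ give
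$$\sum_jT_jd_j-C|d|^2\le\Theta(d)\le\sum_jT_jd_j,\qquad d\in[0,2]^p.\tag{2}$$

We study
$$\mathcal G_c=\frac1c\log\mathbb E\,e^{c\max_{\mathcal X}H}\quad(c>0),\qquad \mathcal G_0=\mathbb E\max_{\mathcal X}H .$$
For (1), $\mathcal G_c/\sqrt n$ is the quantity bounded in [15, Theorem 1], where $c$ is called $c_3$. Let $\omega(S)=\mathbb E\max_{x\in S}\langle x,g\rangle$ be the Gaussian width, and let $W=\sum_j\omega(S_j)$. All quantities are defined first for finite sets, and then by a supremum over finite subsets.

A *schedule* is a finite list $\sigma=(t_i,D_i)_{i\le I}$ with $t_i>0$ and $D_i\in[0,1]$. Let $g_1,\dots,g_I$ be independent standard Gaussian vectors. A *strategy* selects nonempty sets $S\supseteq E_1\supseteq\dots\supseteq E_I$, where $E_i$ depends only on $g_1,\dots,g_{i-1}$ and fits in a Euclidean ball of radius $\sqrt{D_i}$. The *adaptive width* and the *cost* of $\sigma$ are
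$$\omega(S;\sigma)=\sup_{\text{strategies}}\mathbb E\max_{x\in E_I}\Big\langle x,\sum_i\sqrt{t_i}\,g_i\Big\rangle,\qquad \theta_\sigma(d)=\sum_it_i\min(d,D_i).\tag{3}$$
Thus the field is revealed in steps, and before each step one commits to a ball. For example, the one-step schedule $(t,1)$ has width $\sqrt t\,\omega(S)$ and cost $td$. We call $(\sigma_1,\dots,\sigma_p)$ *admissible* if
$$\sum_j\theta_{\sigma_j}(d_j)\le\Theta(d)\quad\text{for all }d\in[0,1]^p.\tag{4}$$

**Theorem 1.** *Let $p\ge1$ and let $\xi$ be as above. For all dimensions $n_j$, all nonempty sets $S_j$ of unit vectors, and all $c\ge0$,*
$$|\mathcal G_c-\mathcal P_c|\le C\,W^{89/90},\qquad \mathcal P_c:=\frac c2\xi(\mathbf 1)+\sup_{\text{admissible}}\ \sum_{j=1}^p\Big(\omega(S_j;\sigma_j)-\frac c2\theta_{\sigma_j}(1)\Big).\tag{5}$$

The proof occupies Sections 2.1–2.5. We first prepare the common tools, and then prove the upper and the lower bound. We may assume that the sets are finite.

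### 2.1 Preliminaries

*Schedules.* Replacing the $D_i$ by their running minima keeps the width and does not increase the cost. Final steps with $D_i=0$ affect neither. In an admissible family, the steps of $\sigma_j$ with $D_i>0$ have total time at most $T_j$, by (2) and (4) with $d=\varepsilon e_j$. We may therefore assume that an admissible $\sigma_j$ has nonincreasing $D_i$ and total time exactly $T_j$.

Let $Z$ be the payoff in (3) of any strategy. We allow extra randomness independent of the future $g_i$, and we allow empty sets, with payoff $-\infty$. Then
$$\mathbb E\,e^{\lambda(Z-\omega(S;\sigma))}\le e^{\lambda^2\sum_it_i/2},\qquad\lambda\ge0.\tag{6}$$
For an optimal strategy, (6) holds for all real $\lambda$. Indeed, the value functions given by backward induction are 1-Lipschitz in the accumulated field, so Gaussian concentration applies at each step.

*Reduction to large $W$.* The function $\mathcal G_c$ is nondecreasing in $c$. The function $\mathcal G_c-c\xi(\mathbf 1)/2$ is nonnegative, and it is nonincreasing by Herbst's argument from the Gaussian logarithmic Sobolev inequality. By (2) and the Sudakov–Fernique inequality, $\mathcal G_0\le\sum_j\sqrt{T_j}\,\omega(S_j)$. Hence both $\mathcal G_c$ and $\mathcal P_c$ are within $CW$ of $c\xi(\mathbf 1)/2$, and we may assume that $W$ exceeds a large constant.

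*The Parisi recursion.* Fix $1\le m_0\le\dots\le m_M=\beta$ and positive semidefinite matrices $\Sigma_0,\dots,\Sigma_M$ indexed by a finite state space. Let $\phi_{M+1}(w)=f(w)=\beta^{-1}\log\sum_xe^{\beta w_x}$, and define
$$\phi_\ell(w)=\frac1{m_\ell}\log\mathbb E\exp\Big(m_\ell\,\phi_{\ell+1}\big(w+Z_\ell-\tfrac{m_\ell}2\operatorname{diag}\Sigma_\ell\big)\Big),\qquad Z_\ell\sim\mathcal N(0,\Sigma_\ell).\tag{7}$$
Write $\phi=\phi_0$, and note that $\phi_M=f$. Each $\phi_\ell$ is convex and nondecreasing, commutes with adding constants, and satisfies $\phi_\ell(w)\ge\max_xw_x$. Its gradient is a probability vector.

We use the control form of (7), as in [1, 4]. A *realization* consists of two step functions on an interval $[0,\tau]$: a nondecreasing $m(s)$, and a family of unit vectors $v_s(x)$. The interval is divided into consecutive levels. On level $\ell$ we require $m(s)=m_\ell$, and the Gram matrix $K(s)$ of $v_s$ must integrate to $\Sigma_\ell$. The order of the pieces within a level is arbitrary.

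Let $\phi(s,\cdot)$ be the recursion for the part after time $s$, and put $V(\pi)=\operatorname{diag}(\pi)-\pi\pi^T$. The heat equation gives
$$\partial_s\phi+\tfrac12\operatorname{tr}\big[K(s)\big(\nabla^2\phi-m(s)V(\nabla\phi)\big)\big]=0.$$
For a Brownian motion $B$ with filtration $(\mathcal F_s)$ and a bounded adapted control $u$, set
$$Y_x(s)=w_x+\int_0^s\langle v(x),dB\rangle-\frac12\int_0^sm\,|v(x)-u|^2,$$
$$\pi(s)=\nabla\phi(s,Y(s)),\qquad b(s)=\sum_x\pi_x(s)v_s(x).$$
Itô's formula yields
$$f(Y(\tau))=\phi(s,Y(s))+\int_s^\tau\langle b,dB\rangle-\frac12\int_s^\tau m\,|b-u|^2.\tag{8}$$

The *optimal process* uses the feedback $u=b$. For it, $\pi(s)$ is a martingale with $d\pi=\nabla^2\phi\,v\,dB$. We sample $X$ from $\pi(\tau)$. Then $X$ has conditional law $\pi(s)$ given $\mathcal F_s$, and its law is $\nabla\phi(w)$.

Let $\pi_\ell$ be the value of $\pi(s)$ at the start of level $\ell$. By Girsanov's theorem, the optimal process is, modulo constant vectors, the sequence of arguments in (7) with each $Z_\ell$ tilted by the exponential appearing there. Differentiating (7) therefore gives, for $s$ in level $\ell$,
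$$\nabla^2\phi(s,Y(s))=m_\ell V(\pi(s))+\sum_{i>\ell}(m_i-m_{i-1})\,\mathbb E[V(\pi_i)\mid\mathcal F_s],\tag{9}$$
$$\partial_{\Sigma_\ell}\phi=\frac12\sum_{i>\ell}(m_i-m_{i-1})\,\mathbb EV(\pi_i).\tag{10}$$

**Lemma 1.** *Run the optimal process for $(w,m)$, with value $\phi$. Let $\phi'$ be the value for another pair $(w',m')$ with the same $v_s$ and $f$. Then*
$$\mathbb E\exp\Big(w'_X-w_X-\frac12\int_0^\tau(m'-m)\,|v_s(X)-b(s)|^2ds\Big)\le e^{\phi'-\phi+2\tau}.$$

*Proof.* Use the control $b$ in the primed system as well. The exponent on the left is $Y'_X(\tau)-Y_X(\tau)$. Given the Brownian path, $e^{\beta(Y'_X(\tau)-Y_X(\tau))}$ has mean $e^{\beta(f(Y'(\tau))-f(Y(\tau)))}$. By Jensen's inequality and (8), the left side is at most $\mathbb E\exp(\phi'-\phi+\int\langle b'-b,dB\rangle)$. Finally, $|b'-b|\le2$. ∎

### 2.2 Concavity at a prescribed marginal

For a probability vector $\nu$, put $F(\Sigma;\nu)=\inf_w\{\phi(w)-\langle\nu,w\rangle\}$. This is a hierarchical version of Fernique's functional. The next lemma is the prescribed-marginal form of [3, Theorem 5.1 and Proposition 5.5]. Those statements assume a transitive symmetry, so we give a proof, in the style of Hamilton's maximum principle for tensors.

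**Lemma 2.** *$F(\cdot\,;\nu)$ is jointly concave in $(\Sigma_0,\dots,\Sigma_M)$.*

*Proof.* Sending $w_x\to-\infty$ off the support of $\nu$, we may assume that $\nu$ has full support. The infimum is then attained at a point with $\nabla\phi(w)=\nu$, unique modulo constants. Let $a=\nabla^2\phi(w)$, and let $a^{-1}$ be its inverse on $\mathbf 1^\perp$. Then $\nabla_\nu^2F=-a^{-1}$. For a symmetric matrix $P$, viewed as a direction for $\Sigma_0$, we have $\partial_PF=\frac12\operatorname{tr}[P(a-m_0V(\nu))]$.

Let $\mathcal H$ be the Hessian of $F$ in $\Sigma$. Dots denote derivatives in a direction $\eta$ of $\Sigma$, at fixed $\nu$. Differentiation gives
$$\dot a=a(\nabla^2_\nu\dot F)a,\qquad \ddot a=a(\nabla_\nu^2\ddot F)a+2\dot aa^{-1}\dot a,\qquad \mathcal H(\eta,P)=\tfrac12\operatorname{tr}(P\dot a).\tag{11}$$
Consequently $\ddot F=\mathcal H(\eta,\eta)$ satisfies
$$\partial_P\ddot F=\tfrac12\operatorname{tr}(aPa\,\nabla_\nu^2\ddot F)+\mathcal H(\eta,\mathcal J\eta),\tag{12}$$
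where $\mathcal J\eta$ is the direction $P\dot aa^{-1}+a^{-1}\dot aP$ for $\Sigma_0$.

We check that $\mathcal H$ and $\mathcal J$ are bounded uniformly in $\nu$ when $\Sigma$ stays bounded. These bounds may depend on all the data. Consider the positive functions $y(w,\Sigma)$ all of whose derivatives are $O(y)$, uniformly in $w$. This class is closed under products, real powers, and the Gaussian convolutions in (7). By induction it contains $e^\phi$ and each $\partial_{w_x}\phi$. So every derivative of $\phi$ is bounded, and those involving $\partial_{w_x}$ are $O(\nu_x)$.

By (9), $a\mathbf 1=0$ and $-a_{xx'}\ge m_0\nu_x\nu_{x'}$ for $x\ne x'$. Suppose that $ay=z$ with $|z_x|\le\nu_x$ for all $x$. Evaluating at the largest and the smallest coordinate of $y$ gives $\|y-\langle\nu,y\rangle\mathbf 1\|_\infty\le1/m_0$. Hence $\dot w=-a^{-1}\nabla_w\partial_\eta\phi$ is bounded, and so is $\mathcal H$. Row $x$ of $\dot a$ is then $O(\nu_x)$, so $a^{-1}\dot a$ and $\mathcal J$ are bounded.

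We now induct on $M$. If $M=0$, then $\phi=f$ and there is nothing to prove. Otherwise let $\tilde F$ and $\tilde{\mathcal H}$ refer to the recursion without level $0$, and let $\tilde P$ be $P$ viewed as a direction for $\Sigma_1$. At $\Sigma_0=0$ we have $F=\tilde F$ and
$$\partial_PF=\partial_{\tilde P}\tilde F+\tfrac{m_1-m_0}2\operatorname{tr}(PV(\nu)).$$
For $\eta=(P,\eta')$, (11) and the induction hypothesis then give
$$\mathcal H(\eta,\eta)=\tilde{\mathcal H}(\tilde P+\eta',\tilde P+\eta')-\tfrac{m_1-m_0}2\operatorname{tr}(PaPa)\le0.$$

For general $\Sigma_0$, apply (12) with $P=\Sigma_0$. Let the level-$0$ covariance be $(1-s)P$ for $0\le s\le1$, and let $d\nu_s=aP^{1/2}dB_s$. This is the martingale $\pi$ on level $0$, up to a time change, so it stays in the open simplex. Let $d\eta_s=\frac12\mathcal J\eta_s\,ds$. By (12) and Itô's formula, $\mathcal H(\eta_s,\eta_s)$ evaluated along this path is a bounded local martingale. It is nonpositive at $s=1$, and hence at $s=0$. ∎

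### 2.3 Overlaps

Let $N=\lfloor W^{1/30}\rfloor$ and $k=N^5$. A parameter $\bar m\in[W,WN]$ will be chosen separately for each bound. Put $\Delta=\bar m/k$, so that $k^5\le\Delta\le WN^{-4}$. The levels are
$$m_\ell=c+(\ell+1)\Delta\quad(0\le\ell\le k),\qquad m_\ell=2^{\ell-k}m_k\quad(k\le\ell\le M),$$
where $M>k$ is so large that $\beta\ge\log|\mathcal X|$. No estimate below depends on $M$.

Let $K_0$ and $K_j$ be the matrices with entries $\xi(R)$ and $R_j$. Given $t\in[0,1]$, $\delta\in[0,1]$, and $0=q_{j0}\le q_{j1}\le\dots\le q_{j,k+1}=L_j\le T_j+1$, take
$$\Sigma_\ell=\mathbf 1_{\ell=0}\,tK_0+\sum_j\Big(\mathbf 1_{\ell\le k}(q_{j,\ell+1}-q_{j\ell})+\mathbf 1_{k\le\ell<M}\,\delta_\ell\Big)K_j,\qquad\delta_\ell=\delta\,2^{-(\ell-k)/3}.\tag{13}$$
Every realization of (13) has $\tau\le C$.

For $E\subseteq\mathcal X$, let $\Lambda(E)$ be the value $\phi(0)$ on the state space $E$ when $t=1$ and $L_j=\delta=0$. Put $\Lambda=\Lambda(\mathcal X)$. Since $\max\le f\le\max+1$, Section 2.1 gives
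$$0\le\Lambda\le CW,\qquad\big|\Lambda-\mathcal G_c+\tfrac c2\xi(\mathbf 1)\big|\le C\Delta.\tag{14}$$

Let $\mathbb E_\ell$ average over the optimal process and over two independent samples from $\pi_\ell$. Put $d_{j\ell}=\mathbb E_\ell(1-R_j)$ and $d_\ell=(d_{j\ell})_j$. By the martingale property, $d_{j\ell}$ lies in $[0,1]$ and is nonincreasing in $\ell$. By (10), $\partial_{q_{j\ell}}\phi=\frac\Delta2d_{j\ell}$ for $1\le\ell\le k$.

On any state space $E\subseteq\mathcal X$, we consider two choices of initial weights:

- $w=0$ and $\Phi(q)=\phi(0)$.
- For a probability vector $\mu$ of full support, $w$ attains $\Phi(q)=\min\{\phi(w):\sum_x\mu_xe^{-w_x}=1\}$.

The second choice amounts to minimizing $\phi(w)+\log\sum_x\mu_xe^{-w_x}$. Modulo constants, this function is coercive and has a positive definite Hessian. So $w$ is smooth in $q$, and $\nabla\phi(w)=\mu e^{-w}$. In both cases $\partial_q\Phi=\partial_q\phi$.

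**Lemma 3.** *Fix $t$, $\delta$, $L_j\ge1/k$ and $\bar d\in[0,1]^{p\times k}$. For either choice of $\Phi$, let $q$ maximize*
$$\Phi(q)-\frac\Delta2\sum_{j}\sum_{\ell=1}^k\bar d_{j\ell}q_{j\ell}+\frac\Delta k\sum_j\sum_{\ell=0}^k\log(q_{j,\ell+1}-q_{j\ell}).\tag{15}$$
*Then all gaps $q_{j,\ell+1}-q_{j\ell}$ are at least $1/(2k^2)$, and*
$$\sum_{\ell=1}^k\big|\mathbb E_\ell\Theta(\mathbf 1-R)-\Theta(d_\ell)\big|\le C.$$

*Proof.* Put $\lambda_{j\ell}=\Delta/(k(q_{j,\ell+1}-q_{j\ell}))$. Stationarity reads
$$\tfrac\Delta2(d_{j\ell}-\bar d_{j\ell})=\lambda_{j\ell}-\lambda_{j,\ell-1}.\tag{16}$$
For each $j$ some gap is at least $1/(k(k+1))$. Thus (16) gives $\lambda_{j\ell}\le2k\Delta$ for all $\ell$, which is the first claim.

Fix $j$ and $1\le\ell\le k$, and increase $q_{j\ell}$ by $\varepsilon=k^{-4}$. Call the new point $q'$ and its weights $w'$. Maximality, (16), and Taylor's formula for the logarithms give
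$$\Phi(q')-\Phi(q)\le\tfrac{\Delta\varepsilon}2(d_{j\ell}+C/k).$$
For both choices of weights, $\mathbb E(w_X-w'_X)_+\le\mathbb Ee^{w_X-w'_X}=1$.

Choose a realization in which level $\ell$ begins with an interval $[s_0,s_0+2\varepsilon]$ on which $v_s(x)=x_j$. Passing to $q'$ lowers $m$ by $\Delta$ on the first half of this interval. Lemma 1 and $\Delta\varepsilon\ge k$ give
$$\mathbb E\Big(\frac1\varepsilon\int_{s_0}^{s_0+\varepsilon}|X_j-b(s')|^2ds'-d_{j\ell}\Big)_+\le\frac Ck .$$
For $s$ in the second half, the integrand has conditional mean at least $1-|b(s)|^2$ given $\mathcal F_s$. With $r=1-d_{j\ell}$, Jensen's inequality gives $\mathbb E(r-|b(s)|^2)_+\le C/k$.

Let $\mathrm{Cov}_s$ be the covariance of $X_j$ given $\mathcal F_s$. We bound it as in stochastic localization [10]. On our interval $b$ is a martingale in the unit ball, and by (9) its diffusion matrix dominates $m_\ell\mathrm{Cov}_s$. Hence $m_\ell^2\int\mathbb E\|\mathrm{Cov}_s\|_{HS}^2\,ds\le1$. Some $s$ in the second half therefore has $\mathbb E\|\mathrm{Cov}_s\|_{HS}\le1/k$. For this $s$,
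$$\mathbb E_\ell R_j^2\le\mathbb E\|\mathrm{Cov}_s+b(s)b(s)^T\|_{HS}^2\le\mathbb E|b(s)|^4+3/k.$$
Moreover, since $\mathbb E|b(s)|^2\le1-d_{j,\ell+1}$,
$$\mathbb E|b(s)|^4-r^2\le2\,\mathbb E(|b(s)|^2-r)_+\le2(d_{j\ell}-d_{j,\ell+1})+C/k.$$
So the variances of $R_j$ under $\mathbb E_1,\dots,\mathbb E_k$ sum to at most $C$. Taylor's formula for $\Theta$ finishes the proof. ∎

### 2.4 Upper bound

Take $\bar m=WN^{2/3}$ and $\delta=0$. Put $\bar T_j=T_j+1/k$, and let $\Gamma_j$ be the grid that divides $[0,\bar T_j]$ into $N$ equal intervals.

For $E\subseteq S_j$ and $q\in[0,\bar T_j]^k$, let $\phi^E(w;q)$ be the recursion on $E$ realized on $[0,\bar T_j]$ by
$$v_s(x)=x,\qquad m(s)=m_0+\Delta\,\#\{\ell:q_\ell\le s\}.$$
This function is symmetric in $q$. By Lemma 2, the corresponding $F(q;\nu)$ is concave on increasing $q$, and there its gradient has nonincreasing coordinates. By the rearrangement inequality, its tangent planes dominate it at unordered $q$ as well. So $F(\cdot\,;\nu)$ is concave on the whole cube.

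**Lemma 4.** *For every box $E=E_1\times\dots\times E_p\subseteq\mathcal X$ and every $\bar d\in[0,1]^{p\times k}$,*
$$\Lambda(E)\le\sum_j\max_{q\in\Gamma_j^k}\Big\{\phi^{E_j}(0;q)-\frac\Delta2\sum_\ell\bar d_{j\ell}q_\ell\Big\}+\frac\Delta2\sum_{\ell=1}^k\Theta(\bar d_\ell)+\frac{C\bar m}N .$$

*Proof.* Sorting each row of $\bar d$ in decreasing order leaves the maxima unchanged. By the rearrangement inequality for products, it does not increase $\sum_\ell\Theta(\bar d_\ell)$. So assume that the rows are nonincreasing.

Let $U(t)$ be the maximum of (15) on the state space $E$, with $w=0$ and $L_j=(1-t)T_j+1/k$. By the gap bound in Lemma 3, $U$ is Lipschitz. For almost every $t$, at a maximizer,
$$U'(t)=\partial_t\phi-\sum_jT_j\partial_{L_j}\phi-\sum_jT_j\lambda_{jk}.$$
Expand the first two terms by (10). The levels above $k$ contribute a nonpositive amount, by (2). Lemma 3 then gives
$$U'(t)\le\frac\Delta2\sum_{\ell=1}^k\Theta(d_\ell)-\sum_jT_j\lambda_{jk}+C\Delta.$$

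Write $\Theta(d_\ell)-\Theta(\bar d_\ell)=\sum_j\gamma_{j\ell}(d_{j\ell}-\bar d_{j\ell})$, where $\gamma_{j\ell}$ is the average of $\partial_j\Theta$ on the segment from $\bar d_\ell$ to $d_\ell$. These numbers lie in $[0,T_j]$ and are nondecreasing in $\ell$. By (16), $\frac\Delta2\sum_{i=\ell}^k(d_{ji}-\bar d_{ji})\le\lambda_{jk}$ for every $\ell$. Summation by parts gives
$$U'(t)\le\frac\Delta2\sum_\ell\Theta(\bar d_\ell)+C\Delta.$$

Taking equal gaps, and using that $\phi$ increases with $\Sigma$, we get $U(1)\ge\Lambda(E)-C\Delta\log k$. At $t=0$ the recursion splits into a sum over $j$, and the logarithmic term is at most $C\Delta$. Rounding $q$ to the grids costs at most $C\bar m/N$. ∎

The next lemma turns a mixture of trial functions into a single one. Let $\Gamma=\{s_0<\dots<s_N\}$ be one of our grids, with mesh $h$ and endpoint $T$. For $\alpha:\Gamma\to\mathbb R$, put $\alpha^*(d)=\max_{s\in\Gamma}\{\alpha(s)-ds\}$.

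**Lemma 5.** *Let $\mathcal A$ be a finite family of functions on $\Gamma$ with increments in $[0,4h]$. Suppose that $\Psi(q)=\max_{\alpha\in\mathcal A}\frac1k\sum_\ell\alpha(q_\ell)$ is within $4/k$ of its concave envelope on $\Gamma^k$. Then for every convex combination $J$ of the functions $\alpha^*$, some $\alpha\in\mathcal A$ satisfies $\alpha^*\ge J-C/N$ on $[0,1]$.*

*Proof.* For $s\in[0,T]$ let $g(s)=\inf_{d\in\mathbb R}\{J(d)+ds\}$. The infimum can be restricted to $[0,4]$, so $g$ is 4-Lipschitz. By convex duality, $J(d)=\max_{s\in[0,T]}\{g(s)-ds\}$.

Given $q\in\Gamma^k$, let $(d_\ell/k)_\ell$ be a supergradient at $q$ of the polyhedral concave envelope of $\Psi$. Then
$$\Psi(q)-\frac1k\sum_\ell d_\ell q_\ell+\frac4k\ge\max_\alpha\frac1k\sum_\ell\alpha^*(d_\ell)\ge\frac1k\sum_\ell J(d_\ell).$$
Hence
$$\Psi(q)\ge\frac1k\sum_\ell g(q_\ell)-\frac4k.\tag{17}$$

Let $\Pi$ be the set of probability vectors on $\Gamma$ with all weights at least $N^{-2}$. Take a saddle point $(\rho,\lambda)$ of $\sum_\alpha\lambda_\alpha\int(\alpha-g)\,d\rho$, minimized over $\rho\in\Pi$ and maximized over probability vectors $\lambda$. Call $\alpha$ *active* if $\lambda_\alpha>0$. Every active $\alpha$ maximizes $\int\alpha\,d\rho$.

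Choose $q\in\Gamma^k$ that uses each grid point at least $N^3$ times and whose empirical measure is within $CN^{-4}$ of $\rho$ in $\ell^1$. Every active $\alpha$ attains $\Psi(q)$ up to $CN^{-4}$. By (17), the saddle value is at least $-CN^{-4}$. Testing with the element of $\Pi$ that has weight $1-1/N$ at a given point yields
$$\sum_\alpha\lambda_\alpha\alpha\ge g-C/N\quad\text{on }\Gamma.\tag{18}$$

For $0<i<N$, move $N^3$ coordinates of $q$ from $s_i$ to $s_{i\pm1}$, obtaining $q^\pm$. By assumption, $\Psi(q^+)+\Psi(q^-)\le2\Psi(q)+8/k$. Bounding the left side from below with active $\alpha$ and $\alpha'$, we find
$$\alpha(s_{i+1})-\alpha(s_i)\le\alpha'(s_i)-\alpha'(s_{i-1})+CN^{-2}.$$
Summing over $i$, and then exchanging $\alpha$ and $\alpha'$, shows that $\alpha-\alpha'$ has oscillation at most $C/N$. Its $\rho$-mean is zero, so $\|\alpha-\alpha'\|_\infty\le C/N$. By (18), every active $\alpha$ is at least $g-C/N$ on $\Gamma$. The claim follows. ∎

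*Potentials.* Let $\mu=\nabla\phi(0)$ for the recursion that defines $\Lambda$, and let $\mu_j$ be its marginals. They have full support. For $q\in\Gamma_j^k$ define $\psi^j(q)\in\mathbb R^{S_j}$ by
$$\phi^{S_j}(-\psi^j(q);q)=0,\qquad\nabla\phi^{S_j}(-\psi^j(q);q)=\mu_j.$$
Monotonicity of the recursion gives
$$\psi^j_y(q)\ge0\quad(y\in S_j),\qquad\phi^E(0;q)\le\max_{y\in E}\psi^j_y(q)\quad(E\subseteq S_j).\tag{19}$$

We claim that some $x\in\mathcal X$ has the following three properties, where $\psi_j=\psi^j_{x_j}$.

**(i)** For all $d\in\{0,\frac1N,\dots,1\}^{p\times k}$,
$$\sum_j\max_{q\in\Gamma_j^k}\Big\{\psi_j(q)-\frac\Delta2\sum_\ell d_{j\ell}q_\ell\Big\}+\frac\Delta2\sum_\ell\Theta(d_\ell)\ge\Lambda-\frac{C\bar m}N.$$

**(ii)** Each $\psi_j$ is within $\Delta$ of its concave envelope on $\Gamma_j^k$.

**(iii)** For each $j$ and $q\in\Gamma_j^k$ there are a function $\alpha$ on $\Gamma_j$ with increments in $[0,4\bar T_j/N]$, and a schedule $\sigma$ of total time at most $T_j$, such that
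$$\frac\Delta2\sum_\ell\alpha(q_\ell)=\psi_j(q),\qquad\frac\Delta2\sum_\ell\alpha(q'_\ell)\le\psi_j(q')+\Delta\quad(q'\in\Gamma_j^k),\tag{20}$$
$$\frac{\bar m}2\alpha^*(d)\le\omega(S_j;\sigma)-\frac c2\theta_\sigma(1)-\frac{\bar m}2\theta_\sigma(d)+\frac{CW}{\sqrt N}\quad(0\le d\le1).\tag{21}$$

We show that each property fails with $\mu$-probability at most $e^{Ck^3-\Delta}$. Since $\Delta\ge k^5$, this proves the claim.

*Proof of (i).* Lemma 1, with $w=0$, $w'=0$ on $E$ and $w'\to-\infty$ off $E$, gives $\mu(E)\le Ce^{\Lambda(E)-\Lambda}$.

Fix $d$. The $j$-th maximum in (i) is a nonnegative function of $x_j$ alone, and it is at most $\Lambda$ wherever (i) fails. Fixing the integer parts of these $p$ functions covers the bad set by at most $(\Lambda+1)^p$ boxes, each of which meets it. If the constant in (i) is large enough, Lemma 4 and (19) give $\Lambda(E)\le\Lambda-\Delta$ for each such box $E$. Now sum over the boxes and over $d$.

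*Proof of (ii).* Fix $j$, a point $\bar q\in\Gamma_j^k$, and a probability vector $\lambda$ on $\Gamma_j^k$ with mean $\bar q$. Let
$$E=\Big\{y\in S_j:\sum_q\lambda_q\psi^j_y(q)>\psi^j_y(\bar q)+\Delta\Big\}.$$
If $E$ is nonempty, let $\nu=\mu_j(\cdot\mid E)$. For every $w'$, Lemma 1 gives $\sum_y\mu_j(y)e^{w'_y+\psi^j_y(q)}\le Ce^{\phi^{S_j}(w';q)}$. Restricting the sum to $E$ and using Jensen's inequality, we get
$$F(q;\nu)\ge\langle\nu,\psi^j(q)\rangle+\log\mu_j(E)-C.$$
On the other hand, $F(\bar q;\nu)\le\langle\nu,\psi^j(\bar q)\rangle$ by definition. Concavity of $F$ forces $\mu_j(E)\le Ce^{-\Delta}$.

It suffices to test the vertices of the polytope of such $\lambda$. A vertex is determined by its support, which has at most $k+1$ points. So there are at most $e^{Ck^3}$ pairs $(\bar q,\lambda)$ to test.

*Proof of (iii).* Fix $j$ and $q$, and write $T=\bar T_j$ and $h=T/N$. Run the optimal process for $\phi^{S_j}(-\psi^j(q);q)$, so that $X\sim\mu_j$. Define
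$$\chi(s)=\int_s^T|X-b|^2,\qquad z=\psi^j_X(q)+\frac\Delta2\sum_\ell\chi(q_\ell),\qquad\alpha=\frac{2z}{\bar m}-\chi .$$
The equality in (20) holds with $x_j=X$. Apply Lemma 1 with $w'=-\psi^j(q')$ and with the $m'$ belonging to $q'$. Its exponent is $\frac\Delta2\sum_\ell\alpha(q'_\ell)-\psi^j_X(q')$, and $\phi'=\phi=0$. So each inequality in (20) fails with probability at most $Ce^{-\Delta}$.

By the definition of $Y$ and by (8),
$$z=\langle X,B_T\rangle-\frac{m_0}2\chi(0)-\int_0^T\langle b,dB\rangle-\frac1\beta\log\pi_X(T).\tag{22}$$
We use the elementary bound
$$\mathbb P\big(-\log\pi_X(\tau)>\log|\mathcal X|+y\big)\le e^{-y}.\tag{23}$$
Outside an event of probability $Ce^{-\Delta}$, the last two terms of (22) contribute at most $3\Delta$, and also $\langle X,B_T\rangle\le CW$ and $\langle X,B_h\rangle\le CW/\sqrt N$. The last two bounds follow from Gaussian concentration of the maxima over $S_j$. Since $z\ge0$, we then have $m_0\chi(0)\le CW$.

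Let $D_i$ be the average of $|X-b|^2$ on $[(i-1)h,ih]$, rounded up to a multiple of $1/m_k$. Let $\sigma=(h,\min(D_i,1))_{1\le i<N}$. Its total time $(1-1/N)\bar T_j$ is at most $T_j$ for large $N$. Since $m_k\le(k+1)m_0$, outside the exceptional event $(D_i)$ belongs to a deterministic list of at most $(CWNk)^N$ vectors.

Let $\bar b_i$ be the average of $b$ on $[(i-1)h,ih]$. For each fixed vector $(D_i)$ in the list, the sets
$$E_i=\{y\in S_j:|y-\bar b_{i'}|^2\le D_{i'}\text{ for all }i'\le i\}$$
are known before the increment $B_{(i+1)h}-B_{ih}$. They therefore form a strategy, possibly with empty sets. For the vector produced by $X$, convexity gives $X\in E_{N-1}$. By (6) and a union bound over the list,
$$\langle X,B_T-B_h\rangle\le\omega(S_j;\sigma)+\Delta$$
outside an event of probability $e^{Ck^3-\Delta}$. Thus $z\le\omega(S_j;\sigma)-\frac c2\chi(0)+CW/\sqrt N$.

Finally, $\theta_\sigma(d)\le ds+\chi(s)+T/m_k$ for every $s\in\Gamma_j$. In particular, $\theta_\sigma(1)\le\chi(0)+T/m_k$. Since $c,\bar m\le m_k$, we obtain (21). The $\mu_j$-measure of the points with no suitable $(\alpha,\sigma)$ is at most the total failure probability above. Summing over $j$ and $q$ proves the claim.

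*Conclusion.* Fix such an $x$. Let $\mathcal A_j$ consist of one function $\alpha$ from (iii) for each $q$. By (ii) and (20), $\mathcal A_j$ satisfies the hypothesis of Lemma 5. By (i) and (20), for every $d$ as in (i),
$$\sum_j\max_{\alpha\in\mathcal A_j}\frac1k\sum_\ell\alpha^*(d_{j\ell})+\frac1k\sum_\ell\Theta(d_\ell)\ge\frac{2\Lambda}{\bar m}-\frac CN.$$

Draw $d_1,\dots,d_k$ independently from any law $\rho$ on $\{0,\frac1N,\dots,1\}^p$. Each empirical marginal has expected $\ell^1$ error at most $\sqrt{(N+1)/k}$, and each $\alpha^*$ has oscillation at most $C$ on $[0,1]$. Therefore
$$\min_\rho\ \max_{\alpha_1,\dots,\alpha_p}\int\Big(\sum_j\alpha_j^*(d_j)+\Theta(d)\Big)d\rho\ge\frac{2\Lambda}{\bar m}-\frac CN.$$
The minimax theorem gives convex combinations $J_j$ with $\sum_jJ_j(d_j)+\Theta(d)\ge2\Lambda/\bar m-C/N$ at all grid points. By Lipschitz continuity this extends to $[0,1]^p$, with a larger $C$.

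Apply Lemma 5 to each $J_j$, and then (21). We obtain schedules $\sigma_j$ of total time at most $T_j$ such that, for all $d\in[0,1]^p$,
$$\Lambda\le\sum_j\Big(\omega(S_j;\sigma_j)-\frac c2\theta_{\sigma_j}(1)\Big)+\frac{\bar m}2\Big(\Theta(d)-\sum_j\theta_{\sigma_j}(d_j)\Big)+CWN^{-1/3}.\tag{24}$$

It remains to make these schedules admissible. Since $\Lambda\ge0$ and $\omega(S_j;\sigma_j)\le CW$, (24) shows that $\sum_j\theta_{\sigma_j}(d_j)-\Theta(d)\le CN^{-2/3}$. By (2), the same difference is at most $C|d|^2$. Also $\Theta(d)\ge\max_jd_j\Theta(e_j)\ge|d|/C$, because $\Theta$ is nondecreasing and concave in each variable on $[0,1]^p$. Hence
$$\sum_j\theta_{\sigma_j}(d_j)\le\Theta(d)+CN^{-1/3}|d|\le(1+CN^{-1/3})\,\Theta(d).$$
Dividing all step lengths by the last factor makes the family admissible. This lowers the costs, and it lowers the widths by at most $CWN^{-1/3}$. Taking $d=0$ in (24) and using (14), we conclude that
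$$\mathcal G_c\le\mathcal P_c+CWN^{-1/3}.$$

### 2.5 Lower bound

Now take $\bar m=WN$. Fix an admissible family, normalized as in Section 2.1. View $\sigma_j$ as a nonincreasing step function $D_j$ on $[0,T_j]$.

Run optimal strategies on independent Brownian motions $B^j$. They produce points $\hat X_j\in S_j$ and adapted ball centers $u^j(s)$ with
$$|\hat X_j-u^j(s)|^2\le D_j(s),\qquad\mathbb E\langle\hat X_j,B^j_{T_j}\rangle=\omega(S_j;\sigma_j).$$
Let $\mu$ be the law of $\hat X=(\hat X_j)_j$, and use its support as the state space.

*The base point.* Apply Lemma 3 with the second choice of $\Phi$ and with $t=1$, $L_j=1/k$, $\bar d=0$ and $\delta=N^{-2/3}$. Let $\Sigma$ be the covariances (13) at the maximizer, let $w$ be the weights there, and let $\nu=\nabla\phi(w)=\mu e^{-w}$. Below, $\mathbb E_\ell$ and $d_{j\ell}$ refer to this point.

To bound $\phi(0)$, place the piece $K_0$ first in the realization and use (8). Dropping the control cost on all later pieces leaves linear fields of total variance at most $C\delta$. Hence
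$$F(\Sigma;\nu)\le\phi(0)\le\Lambda+CW\sqrt\delta.\tag{25}$$
We have $F(\Sigma;\nu)=\phi(w)+\mathrm{KL}(\nu|\mu)$ and $\phi(w)\ge\max_xw_x\ge0$. So $\mathrm{KL}(\nu|\mu)\le CW$.

*The high levels.* Fix $j$ and $k\le\ell<M$. Realize level $\ell$ so that it ends with an interval $[s_0,s_1]$ of length $\delta_\ell$ on which $v_s(x)=x_j$. Let $\bar b$ be the average of $b$ there. After $s_0$ only linear fields remain, for a total time at most $C\delta_\ell$. From (8) and $\phi(s_0,Y(s_0))\ge Y_X(s_0)$ we get
$$\frac{m_\ell\delta_\ell}2|X_j-\bar b|^2\le\max_x\int_{s_0}^\tau\langle v(x),dB\rangle-\int_{s_0}^\tau\langle b,dB\rangle-\frac1\beta\log\pi_X(\tau).$$
By Gaussian concentration and (23), the right side has second moment at most $C(W^2\delta_\ell+1)$.

The vector $\bar b$ is $\mathcal F_{s_1}$-measurable. Two samples $X,X'$ from $\pi_{\ell+1}$ satisfy $1-R_j\le|X_j-\bar b|^2+|X'_j-\bar b|^2$. Summing two geometric series, we obtain
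$$\sum_{\ell=k}^{M-1}(m_{\ell+1}-m_\ell)\,\mathbb E_{\ell+1}(1-R_j)^2\le C\sum_{\ell= k}^{M-1}\frac{W^2\delta_\ell+1}{m_\ell\delta_\ell^2}\le CWN^{-1/3}.\tag{26}$$

*The comparison point.* For $1\le\ell\le k$ let $q'_{j\ell}$ be the length of $\{s:D_j(s)>d_{j\ell}\}$. This is nondecreasing in $\ell$, and
$$d_{j\ell}q'_{j\ell}+\int_{q'_{j\ell}}^{T_j}D_j=\theta_{\sigma_j}(d_{j\ell}).\tag{27}$$
Let $\Sigma'$ be given by (13) with $q'$, $L_j=T_j$ and $t=\delta=0$. Put $q'_{j\ell}=T_j$ for $\ell>k$.

By Lemma 2, $F(\cdot\,;\nu)$ lies below its tangent plane at $\Sigma$. Using (10) and $\sum_{i<\ell}\Sigma_i\succeq K_0$, we obtain
$$F(\Sigma';\nu)\le F(\Sigma;\nu)+\frac12\sum_{\ell=1}^M(m_\ell-m_{\ell-1})\,\mathbb E_\ell\Big[\sum_jq'_{j\ell}(1-R_j)-\Theta(\mathbf 1-R)\Big].$$
Apply Lemma 3 to the levels $\ell\le k$, and (2) and (26) to the others. Together with (25), this gives
$$F(\Sigma';\nu)\le\Lambda+\frac\Delta2\sum_{\ell=1}^k\Big(\sum_jd_{j\ell}q'_{j\ell}-\Theta(d_\ell)\Big)+CWN^{-1/3}.\tag{28}$$

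For a bound in the other direction, realize $\Sigma'$ by interleaving the Brownian motions $B^j$. On level $\ell$, run each $B^j$ in turn from time $q'_{j\ell}$ to time $q'_{j,\ell+1}$, with control $u^j$. This control is adapted. Let $\phi'$ be the recursion for $\Sigma'$. For any $w'$, (8) and $f(Y)\ge Y_{\hat X}$ give
$$\phi'(w')+\int\langle b',dB\rangle\ge w'_{\hat X}+\sum_j\Big(\langle\hat X_j,B^j_{T_j}\rangle-\frac{m_0}2\theta_{\sigma_j}(1)-\frac\Delta2\sum_{\ell=1}^k\int_{q'_{j\ell}}^{T_j}D_j\Big).$$

Take expectations with the density $(\nu/\mu)(\hat X)$. Under it, $\hat X$ has law $\nu$, and the relative entropy is at most $CW$. Under the original law, the stochastic integral is subgaussian with constant $C$, and by (6) so are the centered payoffs. By the entropy inequality their means move by at most $C\sqrt W$. Taking the infimum over $w'$, we get
$$F(\Sigma';\nu)\ge\sum_j\Big(\omega(S_j;\sigma_j)-\frac{m_0}2\theta_{\sigma_j}(1)-\frac\Delta2\sum_{\ell=1}^k\int_{q'_{j\ell}}^{T_j}D_j\Big)-C\sqrt W.\tag{29}$$

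Combining (27)–(29) with $m_0=c+\Delta$ gives
$$\Lambda\ge\sum_j\Big(\omega(S_j;\sigma_j)-\frac c2\theta_{\sigma_j}(1)\Big)+\frac\Delta2\sum_{\ell=1}^k\Big(\Theta(d_\ell)-\sum_j\theta_{\sigma_j}(d_{j\ell})\Big)-CWN^{-1/3}.$$
The second sum is nonnegative by (4). By (14), $\mathcal G_c\ge\mathcal P_c-CWN^{-1/3}$. Since $WN^{-1/3}\le CW^{89/90}$, Theorem 1 is proved. ∎

**Remark 1.** For the model (1), freezing all but one spin vector gives $\mathcal G_c\ge\mathcal G_0\ge W/p$, while $\mathcal G_0\le W$. So the relative error in (5) is at most $CW^{-1/90}$, uniformly in $c$. We have not optimized the exponent.

### 2.6 Comparison with Stojnic's bounds

Write $\mathcal G_c(\xi;S)$ for the single-partite model with covariance $\xi$ on $S$. In our normalization, [15, Theorem 1] states that $\mathcal L_c\le\mathcal G_c\le\mathcal U_c$ for the model (1) with even $p$, where
$$\mathcal L_c=\sum_j\mathcal G_c(r^p/p;S_j),\qquad\mathcal U_c=-\frac c2(p-1)+\sum_j\mathcal G_c(r;S_j).$$

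**Corollary 1.** *Consider the model (1) with any $p\ge2$ and $c\ge0$. Up to an error $CW^{89/90}$, each of $\mathcal L_c$, $\mathcal G_c$ and $\mathcal U_c$ equals*
$$\frac c2+\sup\sum_j\Big(\omega(S_j;\sigma_j)-\frac c2\theta_{\sigma_j}(1)\Big),$$
*where the schedules satisfy the respective constraint below for all $d\in[0,1]^p$.*

| Quantity | Constraint |
|---|---|
| $\mathcal L_c$ | $\theta_{\sigma_j}(d_j)\le\big(1-(1-d_j)^p\big)/p$ for each $j$ |
| $\mathcal G_c$ | $\sum_j\theta_{\sigma_j}(d_j)\le1-\prod_j(1-d_j)$ |
| $\mathcal U_c$ | $\theta_{\sigma_j}(d_j)\le d_j$ for each $j$ |

*In particular, $\mathcal G_c\ge\mathcal L_c-CW^{89/90}$ holds for odd $p$ as well.*

*Proof.* Apply Theorem 1 to each of the models involved. The first constraint implies the second by the arithmetic–geometric mean inequality. ∎

## 3 Large deviations and specializations

Since Theorem 1 is uniform in $c$, it applies on the large deviation scale $c\asymp W$.

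**Corollary 2.** *Fix $\xi$ and take a sequence of spin sets with $W\to\infty$. Assume that $\lambda(c)=\lim c\,\mathcal P_{cW}/W$ exists for all $c>0$. Then for every $u$,*
$$\limsup W^{-2}\log\mathbb P(\max H\ge uW)\le\inf_{c>0}\{\lambda(c)-cu\}.$$
*If $\lambda$ is differentiable at $c_0>0$ and $u=\lambda'(c_0)$, then*
$$\lim_{\varepsilon\downarrow0}\ \liminf W^{-2}\log\mathbb P\big(|\max H-uW|\le\varepsilon W\big)=\lambda(c_0)-c_0u,$$
*and the same holds with $\limsup$ in place of $\liminf$.*

*Proof.* By Theorem 1, $W^{-2}\log\mathbb Ee^{cW\max H}\to\lambda(c)$. The first claim is Chernoff's bound. Under the law tilted by $e^{c_0W\max H}$, differentiability of $\lambda$ implies that $\max H/W\to u$ in probability. Undoing the tilt gives the second claim, as in the Gärtner–Ellis theorem [8]. ∎

### 3.1 Convex bodies specialization

The restriction to unit vectors can be removed for the model (1). For $p=2$, the next result gives the leading order of the expected norm of a Gaussian matrix between any two finite-dimensional normed spaces, whenever the normalized widths diverge.

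**Corollary 3.** *Let $\mathcal K_j\subset\mathbb R^{n_j}$ be compact convex sets containing $0$, normalized by $\max_{\mathcal K_j}|x|=1$. Put $W=\sum_j\omega(\mathcal K_j)$ and $S_j(\rho)=\{x:|x|=1,\ \rho x\in\mathcal K_j\}$. For the model (1),*
$$\Big|\mathbb E\max_{x_j\in\mathcal K_j}H(x)-\sup_{\rho\in(0,1]^p}\rho_1\cdots\rho_p\,\mathcal P_0\big(S_1(\rho_1),\dots,S_p(\rho_p)\big)\Big|\le CW^{89/90}.$$

*Proof.* Let $M_\rho$ be the maximum of $H$ on $\prod_j\rho_jS_j(\rho_j)$. Since $\omega(S_j(\rho_j))\le\omega(\mathcal K_j)/\rho_j$, we have $0\le\mathbb EM_\rho\le W$. For the same reason, Theorem 1 shows that $\mathbb EM_\rho$ is within $CW^{89/90}$ of the expression inside the supremum.

The full maximum is at least each $M_\rho$. Conversely, round the radii of a maximizer down to powers of $e^{-1/W}$. This shows that the full maximum is at most $e^{p/W}\sup_\rho(M_\rho)_+$, with $\rho$ on that grid. Note that $W\ge(2\pi)^{-1/2}$. By Gaussian concentration,
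$$\mathbb E\sup_\rho|M_\rho-\mathbb EM_\rho|\le\Big(C\sum_\rho(\rho_1\cdots\rho_p)^{2p}\Big)^{1/(2p)}\le C\sqrt W,$$
where the supremum and the sum are over the grid. ∎

### 3.2 Discussion

Corollary 1 gives a variational answer to the matching question of [15]. Either of Stojnic's bounds is correct to order $o(W)$ exactly when replacing (4) by that bound's constraint changes the supremum by $o(W)$. The sets enter only through their adaptive widths.

The formula is not a closed form, and we do not claim that it is as cheap to evaluate as the bounds of [15]. Two questions remain open.

1. *What is the smallest exponent that can replace $89/90$?*
2. *For which families of sets can $\omega(S;\sigma)$ be approximated efficiently?*
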